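\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\dr}{d_{\mathbf r}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{The lattice of the discrete total variation from two adjacent cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bani\'c and Elezovi\'c determined the lattice that carries the centered discrete total
variation $\dr$ of a multinomial histogram with $N$ observations, $n\ge3$ cells and a
rational null $\mathbf r$. They proved that its step is given by an explicit gcd when every
expected count is at least $4n-2$. We give a simpler proof of their theorem. If all
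observations are put into two adjacent cells, then on an explicit range $\dr$ is one
absolute value plus a linear function, and the step can be read from this formula. The
argument needs expected counts of only $4/n$. A separate supplement lowers this to $2/n$. It
follows that $2/3$ is the least absolute bound on the expected counts that guarantees the
step; the existence of such a bound was an open question of theirs. We also shorten the
proof of their local limit law for three cells.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $N\ge1$ observations fall independently into $n\ge3$ ordered cells with probabilities
$\mathbf r=(r_1,\ldots,r_n)$, and let $X\sim\Mult(N;\mathbf r)$ record the counts. The
centered discrete total variation (DTV) is
\[
	\dr=\sum_{i=1}^{n-1}\bigl|X_{i+1}-X_i-N\Delta_i\bigr|,\qquad \Delta_i=r_{i+1}-r_i .
\]
Its $i$th term belongs to the \emph{edge} between cells $i$ and $i+1$. For the uniform null
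it is written $d$. We assume that $r_i=q_i/L$, where the $q_i$ are positive integers with
greatest common divisor $1$ and sum $L$, and we put $\delta_i=q_{i+1}-q_i$ and $V=L\dr$. The
expected counts are $m_i=Nr_i$, and $m=\min_im_i$.

A \emph{histogram} is a vector $x$ of $n$ non-negative integers with sum $N$. Every
histogram has positive probability, so the support of $\dr$ is the set of all values
\begin{equation}\label{eq:res}
	\dr(x)=\sum_{i=1}^{n-1}|z_{i+1}-z_i|,\qquad z_i=x_i-m_i .
\end{equation}
The \emph{residuals} $z_i$ sum to zero.

The DTV of a histogram was proposed by Bani\'c and Elezovi\'c for outlier
detection~\cite{tvor} and then used by them for testing uniform~\cite{ct} and
non-uniform~\cite{gct} nulls. Our subject is the main structural result of their
paper~\cite{exact}, Theorem~3.1 there, which gives the zero, the parity, the step and the
maximum of $\dr$.

\paragraph{Relation to the literature.}
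The substantial part of that theorem is that the support lies on no coarser lattice than the
stated one. The only earlier proof we know is the one in~\cite{exact}. For each of the
$2^{n-1}$ sign patterns of the edges, it builds a path with those signs, centers and scales
it, adds it to $N\mathbf r$, and rounds the result to an integer vector with total $N$. It
then bounds the path and the rounding errors, to show that the counts are positive and that
the signs survive the move of one observation. This requires $m\ge4n-2$. The proof below
replaces that construction and its estimates by the single formula~\eqref{eq:two}.

Several ingredients are not new. The step is reduced in~\cite{exact}, as here, to finding
$L$ and the numbers $2N\delta_i$ in the group generated by differences of values of $V$. That
an edge contributes $\pm N\delta_i$ to $V$ modulo $L$ was noted in~\cite{gct}. Histograms
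with two occupied cells give the values above $N$ of the uncentered statistic
in~\cite[proof of Proposition~2.1]{limit}. The arguments for the zero, the parity, the
containing lattice and the maximum are already short in~\cite{exact}. We give them in full,
in essentially the same form, except that one congruence now yields both the parity and the
containing lattice. No result of these papers is assumed.

\paragraph{Contributions.}
\begin{enumerate}
\item A simpler proof of \cite[Theorem~3.1]{exact}, which also weakens its hypothesis from
$m\ge4n-2$ to $m\ge4/n$ (Theorem~\ref{thm:lattice}).
\item An answer to the last question in the first open problem of~\cite[Section~6]{exact}:
the condition $m\ge\frac23$ guarantees the step for all $n\ge3$, and no smaller constant does
(Proposition~\ref{prop:sharp}).
\item A direct proof of the local limit law \cite[Theorem~3.2]{exact} from Stirling's formula
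(Theorem~\ref{thm:local}).
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:main} contains the whole proof of the main theorem.
Sections~\ref{sec:sharp} and~\ref{sec:local} contain the two supplements, which that proof
does not use. Open problems are in Section~\ref{sec:open}.

\section{Lattice structure}

\subsection{The lattice theorem}
\label{sec:main}

Put $g=\gcd(L,N\delta_1,\ldots,N\delta_{n-1})$ and
\begin{equation}\label{eq:s}
	s=\gcd(L,2g)=\gcd(L,2N\delta_1,\ldots,2N\delta_{n-1}).
\end{equation}
Thus $s=g$ if $L/g$ is odd and $s=2g$ if $L/g$ is even, which is the definition used
in~\cite{exact}. Write $t^\pm=\max(\pm t,0)$, and $\mathbf e_j$ for the $j$th unit vector.

\begin{theorem}[Lattice theorem]\label{thm:lattice}
For $n\ge3$ and $N\ge1$ the following hold.
\begin{enumerate}
\item[(a)] (Zero.) $V\in\Z_{\ge0}$, and $\dr$ vanishes exactly when $X=N\mathbf r$. So
$\Pr(\dr=0)=\Pr(X=N\mathbf r)$, which is positive exactly when $L\mid N$.
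\item[(b)] (Parity.) $V\equiv L(X_n-X_1)-N(q_n-q_1)\pmod2$. For even $L$ this gives
$V\equiv N(q_n-q_1)\pmod2$, and for odd $L$ it gives
\[
	\Pr(V\text{ even})=\tfrac12+\tfrac12(-1)^{N(q_n-q_1)}(1-2r_1-2r_n)^N .
\]
\item[(c)] (Step.) All values of $V$ are congruent modulo $s$. If $nm\ge4$, that is,
\[
	N\ge\frac{4L}{n\min_iq_i},
\]
then their differences generate $s\Z$, so that the step of $\dr$ is exactly $s/L$. In
particular this holds for $N\ge N_0=(4n-2)L/\min_iq_i$.
\item[(d)] (Maximum.) The largest value of $\dr$ is taken at one of the histograms
$N\mathbf e_j$. It equals $N\bigl(\sum_i|\Delta_i|+\max_j\mu_j\bigr)$, where
\[
	\mu_j=\mathbf 1\{j\ge2\}(1-2\Delta_{j-1}^+)+\mathbf 1\{j\le n-1\}(1-2\Delta_j^-),
	\qquad 1\le j\le n.
\]
For the uniform null it equals $2N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The integers $y_i=L(X_{i+1}-X_i)-N\delta_i$ are multiples of $g$, so
$|y_i|\equiv y_i\pmod{2g}$. Summing over $i$,
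\begin{equation}\label{eq:cong}
	V=\sum_i|y_i|\equiv L(X_n-X_1)-N(q_n-q_1)\pmod{2g}.
\end{equation}

(a) By~\eqref{eq:res}, $\dr=0$ means that the residuals are all equal, hence all zero. The
vector $N\mathbf r$ is a histogram exactly when $L$ divides $\gcd_i(Nq_i)=N$.

(b) Read~\eqref{eq:cong} modulo $2$. For odd $L$ use
$\E(-1)^{X_1+X_n}=(1-2r_1-2r_n)^N$, which holds because the observations are independent.

(c) Since $s$ divides $L$ and $2g$, \eqref{eq:cong} gives $V\equiv N(q_1-q_n)\pmod s$.
Let $\Lambda$ be the additive group generated by the differences of values of $\dr$, so that
$\Lambda\subseteq(s/L)\Z$. By~\eqref{eq:s}, equality follows once $\Lambda$ contains $1$ and
every $2N\Delta_k$.

Fix an edge $k$. For $j\in\Z$ let $x^j=(N-j)\mathbf e_k+j\,\mathbf e_{k+1}$. Its residuals
satisfy
\[
	z_{k+1}-z_k=w_j:=2j-N-N\Delta_k,\qquad
	z_k+z_{k+1}=\sum_{i\ne k,k+1}m_i\ge(n-2)m .
\]
Suppose that $|w_j|\le nm$. Then $z_k,z_{k+1}\ge-m$, so $x^j$ has non-negative entries and
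is a histogram. Every other cell has residual $-m_i\le-m$. Hence the edges $k-1$ and $k+1$,
where they exist, contribute $z_k+m_{k-1}$ and $z_{k+1}+m_{k+2}$ to~\eqref{eq:res}. The edges
further away do not depend on $j$. Therefore
\begin{equation}\label{eq:two}
	\dr(x^j)=|w_j|+\sigma_kj+C_k\qquad\text{whenever }|w_j|\le nm,
\end{equation}
where $\sigma_k=\mathbf 1\{k\le n-2\}-\mathbf 1\{k\ge2\}$ and $C_k$ does not depend on $j$.
The $w_j$ form an arithmetic progression with difference $2$, and $nm\ge4$. So we may
apply~\eqref{eq:two} as follows.
\begin{enumerate}
\item[(i)] Take $k=1$, so that $\sigma_k=1$, and choose $j$ with $w_j,w_{j+1}\in[-4,0)$. Then
$\dr(x^j)-\dr(x^{j+1})=2-1=1$. Hence $1\in\Lambda$.
\item[(ii)] Take any $k$, and choose $j$ with $-2\le w_j<0\le w_{j+1}<2$. Then
\[
	\dr(x^{j+1})-\dr(x^j)=w_{j+1}+w_j+\sigma_k\in-2N\Delta_k+\Z .
\]
Since $1\in\Lambda$, it follows that $2N\Delta_k\in\Lambda$.
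\end{enumerate}

(d) The function~\eqref{eq:res} is convex in $x$, and $x=\sum_j(x_j/N)\,N\mathbf e_j$. So
$\dr(x)\le\max_j\dr(N\mathbf e_j)$. For $|t|\le1$ we have $|1-t|=|t|+1-2t^+$ and
$|1+t|=|t|+1-2t^-$. Applied to the edges $j-1$ and $j$, these give
$\dr(N\mathbf e_j)=N(\sum_i|\Delta_i|+\mu_j)$. For the uniform null all $\Delta_i$ vanish and
$\max_j\mu_j=\mu_2=2$.
\end{proof}

For example, let $\mathbf q=(1,2,1)$ and $N=7$, well below $N_0=40$. For $k=1$ the proof
selects the histograms $(4,3,0)$, $(3,4,0)$ and $(2,5,0)$. Their values $4$, $3$ and
$\frac92$ already exhibit the step $s/L=\frac12$.

\subsection{Small expected counts: the best constant}
\label{sec:sharp}

Theorem~\ref{thm:lattice}(c) shows that $m\ge\frac43$ guarantees the step for every $n\ge3$.
A more careful version of~(i) gives the best such constant.

\begin{proposition}[Best constant]\label{prop:sharp}
If $n\ge3$ and $m\ge2/n$, the step of $\dr$ is exactly $s/L$. In particular $m\ge\frac23$
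suffices for all $n\ge3$, and $\frac23$ cannot be replaced by a smaller constant.
\end{proposition}

\begin{proof}
Step~(ii) above uses only $nm\ge2$ and $1\in\Lambda$. For the first claim it is therefore
enough to show that $1\in\Lambda$.

\emph{At least four cells.} Choose a cell $k$ with $m_k=m$. As $n\ge4$, there is a cell $l$
with $|k-l|\ge2$ such that exactly one of $k,l$ is an end cell. In both histograms
$N\mathbf e_l$ and $(N-1)\mathbf e_l+\mathbf e_k$ we have $z_k\ge-m$ and
$z_l\ge N-1-m_l\ge(n-1)m-1\ge-m$, while all other residuals are at most $-m$. Passing from the
first histogram to the second thus adds $1$ to each term of~\eqref{eq:res} that involves
cell $k$, and subtracts $1$ from each term that involves cell $l$. The net change is $\pm1$.

\emph{Three cells.} Write $(m_1,m_2,m_3)=(a,b,c)$, so that $a,b,c\ge\frac23$ and
$N=a+b+c\ge2$. Reversing the cells if necessary, assume $a\le c$. The histogram $(j,N-j,0)$
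has residuals $(j-a,\,a+c-j,\,-c)$. They are non-increasing when
$j\in I=[a+\frac c2,\,a+2c]$, and then $\dr=j-a+c$. So $1\in\Lambda$ if $I\cap[0,N]$ contains
two consecutive integers.

If $N\le a+2c$, it contains $N-1$ and $N$, because $b+\frac c2\ge1$. Otherwise
$I\subset[0,N]$. If then $c\ge\frac43$, the length of $I$ is at least $2$. If $c<\frac43$ and
$a+2c\ge3$, then $a+\frac c2<2$, so $2,3\in I$. In the remaining case
$2\le2a+c\le a+2c<3$, and these inequalities determine the signs of the edges in the
following four histograms.
\begin{center}
\begin{tabular}{lll}
\toprule
histogram & residuals & $\dr$\\
\midrule
$(2,N-2,0)$ & $(2-a,\ a+c-2,\ -c)$ & $2-a+c$\\
$(0,N-2,2)$ & $(-a,\ a+c-2,\ 2-c)$ & $2+a-c$\\
$(1,N-1,0)$ & $(1-a,\ a+c-1,\ -c)$ & $3(a+c)-3$\\
$(1,N-2,1)$ & $(1-a,\ a+c-2,\ 1-c)$ & $6-3(a+c)$\\
\bottomrule
\end{tabular}
\end{center}
The first two values sum to $4$ and the last two to $3$. Hence $1\in\Lambda$.

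\emph{Sharpness.} Take $N=2$ and $\mathbf q=(p,p+1,p)$ with $p\equiv1\pmod8$; the case $p=1$
is among the exceptions listed in~\cite{exact}. Then $L=3p+1\equiv4\pmod8$ and
$s=\gcd(L,4)=4$. On the six histograms,
\[
	V=|L(x_2-x_1)-2|+|L(x_3-x_2)+2|
\]
takes only the values $L$, $2L+4$ and $4L-4$. These are all congruent to $4$ modulo $8$, so
their differences do not generate $s\Z$. Here $m=2p/(3p+1)$, which tends to $\frac23$ as
$p\to\infty$.
\end{proof}

The $270$ tables of~\cite[Section~5]{exact} all have $N\ge10$ and $L\le3n$, hence
$nm\ge\frac{10}3$. Proposition~\ref{prop:sharp} therefore gives their steps, which were
checked there one by one from the computed supports.

\subsection{Three cells: the local limit law}
\label{sec:local}

The proof of the next theorem in~\cite{exact} conditions on $X_2$. It combines the binomial
local limit theorem, the Berry--Esseen bound and a comparison of parity classes. We instead
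sum Stirling's approximation along the four sides of a square. This is the discrete
counterpart of the computation of the limit density in~\cite[Remark~3.2]{limit}, and it starts
from the same identity for $d$ as~\cite{exact} and~\cite[Proposition~4.14]{limit}. With
$\varphi_v$ the centered normal density of variance $v$, define
\[
	f_{\mathrm m}(y)=2\varphi_{2/3}(y)\erf(y/2),\qquad
	f_{\mathrm v}(y)=3\varphi_2(y)\erf(\sqrt3\,y/2).
\]

\begin{theorem}[Local limit law; {\cite[Theorem~3.2]{exact}}]\label{thm:local}
For three equiprobable cells, integers $k\ge0$ and $y=k/\sqrt N$,
\[
	\sqrt N\Pr(d=k)=f_{\mathrm m}(y)
	+f_{\mathrm v}(y)\bigl(\mathbf 1\{3\mid k-N\}+\mathbf 1\{3\mid k+N\}\bigr)+O(N^{-1/2}),
\]
with an absolute implied constant. As $N\to\infty$, the two main terms account for total
probabilities $\frac13$ and $\frac23$, respectively.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. The sum and the difference of $X_2-X_1$ and $X_3-X_2$ are
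$A=X_3-X_1$ and $B=3X_2-N$, so $d=\max(|A|,|B|)$. Each of $A,B$ is a sum of $N$ independent
bounded centered variables, whence $\E d^6=O(N^3)$. For $y>N^{1/6}$ Markov's inequality gives
$\Pr(d=k)=O(N^{-1})$, and $f_{\mathrm m}(y)$, $f_{\mathrm v}(y)$ are $O(N^{-1/2})$. So let
$y\le N^{1/6}$.

The map $x\mapsto(a,b)=(x_3-x_1,\,3x_2-N)$ is a bijection from the integer vectors with sum
$N$ onto the integer pairs with
\begin{equation}\label{eq:grid}
	b\equiv-N\pmod3,\qquad a\equiv b\pmod2 .
\end{equation}
The residuals are $(-\frac b6-\frac a2,\ \frac b3,\ -\frac b6+\frac a2)$. On the boundary of
the square $[-k,k]^2$ they are at most $k\le N^{2/3}$ in absolute value, so all $x_i\ge N/6$.
Taylor's formula gives
\[
	\sum_ix_i\log\frac{3x_i}N=\frac3{2N}\sum_iz_i^2+O\Bigl(\frac{k^3}{N^2}\Bigr)
	=\frac{3a^2+b^2}{4N}+O\Bigl(\frac{y^3}{\sqrt N}\Bigr),
\]
and hence, by Stirling's formula,
\begin{align*}
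	\Pr(X=x)&=\frac{\sqrt N}{2\pi\sqrt{x_1x_2x_3}}
	\exp\Bigl(-\sum_ix_i\log\frac{3x_i}N+O(N^{-1})\Bigr)\\
	&=\frac6N\,\varphi_{2/3}\Bigl(\frac a{\sqrt N}\Bigr)\varphi_2\Bigl(\frac b{\sqrt N}\Bigr)
	\Bigl(1+O\Bigl(\frac{1+y^3}{\sqrt N}\Bigr)\Bigr).
\end{align*}
The boundary has at most $8k+1$ integer points, each with main term $O(N^{-1}e^{-y^2/4})$. So
the errors sum to $O(N^{-1})$. Counting the corners repeatedly also costs $O(N^{-1})$.

It remains to sum the main term along each side. Since $\varphi_v$ is bounded and unimodal,
comparison with the integral shows that the sum of $\varphi_v(t/\sqrt N)$ over the
$t\in[-k,k]$ in one residue class modulo $h$ is $(\sqrt N/h)\erf(y/\sqrt{2v})+O(1)$. On each
side $a=\pm k$, the points~\eqref{eq:grid} have spacing $6$ and contribute
$\frac12N^{-1/2}f_{\mathrm m}(y)+O(N^{-1})$. The side $b=\pm k$ has no such points unless
$\pm k\equiv-N\pmod3$. In that case they have spacing $2$ and contribute
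$N^{-1/2}f_{\mathrm v}(y)+O(N^{-1})$. Adding the four sides proves the formula.

For independent $U\sim\mathcal N(0,\frac23)$ and $W\sim\mathcal N(0,2)$ we have
\[
	\int_0^\infty f_{\mathrm m}=\Pr(|W|<|U|)=\frac2\pi\arctan\frac1{\sqrt3}=\frac13,\qquad
	\frac23\int_0^\infty f_{\mathrm v}=\Pr(|U|<|W|)=\frac23 .
\]
Each indicator selects every third $k$. So the two main terms, divided by $\sqrt N$ and summed
over $k$, are Riemann sums that converge to these two numbers.
\end{proof}

\section{Open problems}
\label{sec:open}

\begin{enumerate}
\item \textbf{The best bound for a given $n$.} The condition $m\ge2/n$ is optimal for $n=3$.
We do not know the optimal condition on $m$ for $n\ge4$.
\item \textbf{The exceptional pairs.} A description of all $(\mathbf q,N)$ for which the step
is not $s/L$, also asked for in~\cite{exact}, remains open. By
Proposition~\ref{prop:sharp}, every such pair has $N<2L/(n\min_iq_i)$.
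\end{enumerate}

\section*{Conclusion}

When all expected counts are at least $4/n$, the step of the centered DTV is already visible
on histograms with two adjacent occupied cells. The slope of formula~\eqref{eq:two} at the
first edge supplies the generator $1$, and its corner at edge $k$ supplies the generator
$2N\Delta_k$. With one congruence and convexity, this proves the whole lattice theorem of
Bani\'c and Elezovi\'c, on a larger range of sample sizes.

\end{document}
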